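# LOWER BOUNDS FOR THE DISCREPANCY METHOD AND FOR ALL METHODS IN CONVEX MULTISTAGE MINIMIZATION UNDER A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$-stage minimization on the $n$-dimensional cube. The criteria are convex, Lipschitz and known with error $\delta$, and each grows with order $\gamma$ away from its solution set. For $\gamma\ge2$ and $p\ge n$, the least worst-case error of any method is $\min\{1,\,p(\delta/p)^{1/\gamma^n}\}$, up to constants and one factor $\log 2p$. For $n,p\ge2$, the discrepancy method with the quadratic stabilizer and any parameters fixed for the whole class has error at least $\min\{1/4,\,\delta^{1/\gamma^{p-1}}\}$. For $\gamma=1$ and a large growth constant, its error constant is exponential in $p$, while the optimal constant is bounded independently of $p$.

**Key words and phrases:** multistage minimization, discrepancy method, lower bounds, growth condition, optimal accuracy.

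Let $X_0=[-1,1]^n$, let $\rho$ denote the Euclidean distance, and let $f_1,\dots,f_p$ be convex 1-Lipschitz functions on $X_0$. Starting from $X_{0*}=X_0$, put

$$f_{k*}=\min_{X_{k-1*}}f_k(x),\qquad X_{k*}=\{x\in X_{k-1*}: f_k(x)=f_{k*}\},\qquad k=1,\dots,p. \tag{1}$$

The multistage, or lexicographic, problem asks for a point of $X_{p*}$. Fix $\gamma\ge1$ and $M\ge8$, and write $\varphi(t)=Mt^{1/\gamma}$, $\omega=\varphi^{-1}$. The class $\mathcal P$ consists of the problems (1) for which

$$\rho(x,X_{k*})\le\varphi\big(f_k(x)-f_{k*}\big),\qquad x\in X_{k-1*},\quad k=1,\dots,p. \tag{2}$$

For $\gamma=1$ this says that every stage has weak sharp minima [2]. For $\gamma\ge2$ it is the growth supplied by uniform convexity of order $\gamma$, but it does not force the minimizer to be unique.

The available data are functions $f_{k\delta}$ with

$$|f_{k\delta}(x)-f_k(x)|\le\delta,\qquad x\in X_0,\quad k=1,\dots,p. \tag{3}$$

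A method is any map $\mathcal R$ from the data to $X_0$. The best accuracy attainable on the class is

$$E(\delta)=\inf_{\mathcal R}\ \sup\ \rho\big(\mathcal R(f_{1\delta},\dots,f_{p\delta}),X_{p*}\big),$$

where the supremum is over the problems in $\mathcal P$ and the data (3).

The discrepancy method of Jaćimović and Vasiljev [1] uses a stabilizer $\Omega\ge0$ and positive parameters $\theta_k,\mu_k,\varepsilon_k$. In the absence of functional constraints it starts from $W_0=X_0$ and forms the sets

$$\begin{aligned}V_k&=\Big\{x\in W_{k-1}: f_{k\delta}(x)\le\inf_{W_{k-1}}(f_{k\delta}+\theta_k\Omega)+\mu_k\Big\},\\ W_k&=\Big\{x\in V_k:\Omega(x)\le\inf_{V_k}\Omega+\varepsilon_k\Big\}.\end{aligned} \tag{4}$$

The analysis in [1] assumes strong consistence: for some $\mu_{ki}\ge0$,

$$f_{k*}\le f_k(x)+\sum_{i<k}\mu_{ki}\max\{f_i(x)-f_{i*},0\},\qquad x\in X_0. \tag{5}$$

It gives an error $O(\delta)$ in the values. If one criterion is uniformly convex with modulus $\omega$, it also gives an error $\omega^{-1}(O(\delta))$ in the argument. The constants come from a recursion through all the stages. We ask how much of this accumulation is caused by the problem and how much by the method.

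Nefedov [3] estimated the error of a method of concessions for convex piecewise polynomial problems. Stability under small tolerances is studied in [4] for the sorted lexicographic order, and two-stage problems with and without Hölder growth are studied in [5]. Composing one-stage estimates, as is done for linear regularity in [6], costs one application of $\varphi$ per stage. For a fixed system of convex quadratic or conic constraints, it is known that the number of such compositions can be limited by the dimension [7–9]. In those results the right-hand sides are given and the constants depend on the system. Here the levels $f_{k*}$ are unknown, the functions are perturbed, and the bounds must be uniform over the class. We know of no earlier determination of the order of $E(\delta)$ for $p>n$.

We first show that the method (4) does accumulate error over the stages (Theorem 1). We then show that the problem itself costs only $n$ applications of $\varphi$, and that this cannot be improved when $p\ge n$ (Theorems 2 and 3). Theorem 4 treats the case $\gamma=1$.

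**THEOREM 1.** *Suppose that:*

1) *$n\ge2$, $p\ge2$ and $\Omega(x)=|x|^2$;*

2) *the positive numbers $\theta_k,\mu_k,\varepsilon_k$ depend in an arbitrary way on $\delta,n,p,\gamma,M$, but not on the individual problem or its data.*

*Let $D(\delta)$ be the supremum of $\rho(x,X_{p*})$ over the problems in $\mathcal P$, the data (3) and the points $x\in W_p$. Then*

$$D(\delta)\ge\min\{1/4,\delta_{p-1}\},\qquad\text{where }\ \delta_0=\delta,\quad \delta_k=\varphi(\delta_{k-1}/8). \tag{6}$$

*Here $\delta_{p-1}\ge\delta^{1/\gamma^{p-1}}$ for every $\gamma\ge1$, and $\delta_{p-1}=(M/8)^{p-1}\delta$ for $\gamma=1$.*

All the problems used in the proof are piecewise linear, so they satisfy (5) by linear programming duality.

**PROOF.** Assume $D(\delta)<1/4$ and put $m_k=\mu_k+\theta_k$. We test the method on four kinds of problems. Criteria that are not mentioned are zero, and the data are exact unless stated otherwise. The sets (4) are then nonempty and compact, and $V_k=W_{k-1}$ whenever $f_{k\delta}=0$. For the linear criteria below, (2) follows from $\varphi(t)\ge2t$ on $[0,2]$. By (4),

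$$z\in W_{k-1},\ |z|\le1\quad\Longrightarrow\quad f_{k\delta}\le f_{k\delta}(z)+m_k\ \text{ on }V_k. \tag{7}$$

First take $f_p=-(x_1+x_2)/2$. If $\varepsilon_k<1$ for some $k<p$, then $W_p$ lies in the unit ball. The distance from this ball to $X_{p*}$ is $\sqrt2-1>1/4$. Hence $\varepsilon_k\ge1$ for all $k<p$. For these $k$, and for any problem, passing from $V_k$ to $W_k$ removes no point of the unit ball.

Next take $f_p=x_2$ and $f_{1\delta}=-\delta x_2$. By (7) with $z=(0,1,0,\dots,0)$, we have $x_2\ge1-m_1/\delta$ on $W_p$. Since $x_2=-1$ on $X_{p*}$, it follows that $m_1>\delta$.

Now let $k\le p-1$, and put

$$\tau_k=\min\{1/2,\varphi(m_k/4)\},\qquad q_k(t)=\max\{t\,\omega(\tau_k)/\tau_k,\ \omega(\tau_k)+t-\tau_k\}.$$

The function $\omega$ is convex and 1-Lipschitz on $[0,2]$. Therefore $q_k$ is convex and 1-Lipschitz, and $q_k\ge\omega$ on $[0,2]$, with equality at $0$ and $\tau_k$. Take $f_k=q_k(1-x_1)$. Then (2) holds, and $X_{k*}$ is the face $x_1=1$. Considering separately $x_1\ge1/2$ and $x_1<1/2$, we get

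$$\inf(f_k+\theta_k\Omega)+\mu_k\ge\min\{m_k/4,\ \omega(1/2)\}=\omega(\tau_k).$$

Thus $z_k=(1-\tau_k,0,\dots,0)\in W_k$. The point of least norm in $W_k$ remains in $W_p$, and its norm is at most $1-\tau_k$. Consequently $D(\delta)\ge\tau_k$. In particular $\tau_k<1/2$, so $\tau_k=\varphi(m_k/4)$.

Finally, for $k\le p-2$, keep this $f_k$ and add

$$f_{k+1}=\max\{x_1-1,\ -\tau_k(1+x_2)\},\qquad f_p=x_2.$$

The function $f_{k+1}$ vanishes on $X_{k*}$. So the problem belongs to $\mathcal P$, and $x_2=-1$ on $X_{p*}$. However, $f_{k+1}(z_k)=-\tau_k$, and (7) gives $x_2\ge-m_{k+1}/\tau_k$ on $W_p$. Hence $m_{k+1}>\tau_k/2$.

We have obtained $\tau_1\ge\varphi(\delta/8)$, $\tau_{k+1}\ge\varphi(\tau_k/8)$ for $k\le p-2$, and $D(\delta)\ge\tau_{p-1}$. This proves (6). ∎

**REMARK 1.** Condition 2) covers the parameter rule of [1] when that rule is supplied with bounds valid for the whole class. The theorem makes no claim about parameters adapted to a particular problem.

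To bound $E(\delta)$ from above, choose any problem of $\mathcal P$ that agrees with the data within $\delta$, and return one of its solutions. This is the usual interpolatory method [10], and we do not claim that it is computationally efficient. Its error is at most the Hausdorff distance between the solution sets of two problems whose criteria differ by at most $2\delta$. The next theorem bounds this distance by a recursion with $n$ steps.

**THEOREM 2.** *Let $(f_k)$ and $(f_k')$ be problems in $\mathcal P$ with $|f_k-f_k'|\le2\delta$ on $X_0$ for all $k$. Put $\psi(t)=t+\varphi(t)$, $L=\log_2 2p$, $C=2^{18}$, and*

$$r_{-1}=0,\qquad r_0=2\delta,\qquad r_j=Cp\,\psi\Big(\frac{Lr_{j-1}}p+r_{j-2}\Big),\quad j=1,\dots,n. \tag{8}$$

*Then the Hausdorff distance between $X_{p*}$ and $X'_{p*}$ is at most $2r_n$. In particular, $E(\delta)\le2r_n$.*

**PROOF.** Extend each criterion $f$ to $\mathbb R^n$ by $x\mapsto\min_{y\in X_0}(f(y)+|x-y|)$. This preserves convexity, the Lipschitz constant and the bound $2\delta$. Write $X_k,X_k'$ for the solution sets of stage $k$, and put

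$$U_k=\operatorname{conv}(X_k\cup X_k'),\qquad \eta_k(x)=\max\{\rho(x,X_k),\rho(x,X_k')\},\qquad b_k=\max\{f_{k*},f'_{k*}\}.$$

The sets $U_k$ decrease, and the functions $\eta_k$ are 1-Lipschitz. Convexity and the Lipschitz condition give

$$f_k\le b_k+r_0\ \text{ on }U_k,\qquad f_k\ge b_k-r_0-\eta_{k-1}\ \text{ on }\mathbb R^n. \tag{9}$$

Applying (2) at the projection of $x$ onto $X_{k-1}$ gives

$$\rho(x,X_k)\le\eta_{k-1}(x)+\varphi\big(f_k(x)-f_{k*}+\eta_{k-1}(x)\big). \tag{10}$$

The same inequalities hold for the second problem. We prove the following assertion by induction on $j=1,\dots,n$.

$(A_j)$ *For every $l$, if $U_l$ contains a ball of dimension $n-j+1$, radius $r_j$ and centre $z$, then $\eta_l(z)\le r_j$.*

The theorem follows from $(A_n)$. Indeed, let $x\in X_p'$ and let $q$ be its projection onto $X_p$. If $|x-q|>2r_n$, the midpoint of $[x,q]$ contradicts $(A_n)$. The roles of the two problems can be exchanged.

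Fix $j$, assume $(A_i)$ for $1\le i<j$, and move the origin to the centre of the given ball. Let $H$ be the subspace spanned by the ball, $\pi$ the orthogonal projection onto $H$, and $B(t)=\{y\in H:|y|\le t\}$. Put

$$r=r_j,\qquad w=32r_{j-1},\qquad w'=32r_{j-2}.$$

Thus $B(r)\subset U_k$ for all $k\le l$. By concavity, $\psi(\lambda t)\le\lambda\psi(t)$ for $\lambda\ge1$, so (8) gives $r_i\ge C\psi(r_{i-1})$. Hence

$$r_0\le w/32,\qquad w'\le w,\qquad \psi(5w)<r/16. \tag{11}$$

For $k\le l$ consider the compact convex set

$$\Gamma_k=\{x-\pi x:\ x\in U_k,\ |\pi x|\le r\}\subset H^\perp,$$

which contains $0$. Call $k$ *thin* if there is a subspace $\Lambda\subset H^\perp$ of dimension at most one such that

$$|g|\le w\quad\text{and}\quad\rho(g,\Lambda)\le w'\qquad\text{for all }g\in\Gamma_k.$$

If $k$ is thin, so are all later indices, with the same $\Lambda$.

a) *If $k$ is not thin, then $\eta_k\le w$ on $B(r/2)$.*

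Let $y\in B(3r/4)$, and let $x\in U_k$ with $|\pi x|\le r$. Then

$$y+\tfrac18(x-\pi x)=\tfrac18x+\tfrac78y',\qquad y'=\tfrac87\big(y-\tfrac18\pi x\big)\in B(r).$$

Therefore $B(3r/4)+\frac18\Gamma_k\subset U_k$. Let $g$ be a point of largest norm in $\Gamma_k$, and now let $y\in B(r/2)$.

If $|g|>w$, then $j\ge2$. The point $y+r_{j-1}g/|g|$ is the centre of a ball in $U_k$ of dimension $n-j+2$ and radius $r_{j-1}$. By $(A_{j-1})$, $\eta_k(y)\le2r_{j-1}\le w$.

If $|g|\le w$, then some $g'\in\Gamma_k$ has $\rho(g',\mathbb Rg)>w'$, and so $j\ge3$. The triangle with vertices $0,g,g'$ has area greater than $|g|w'/2$ and perimeter at most $4|g|$. Its inradius therefore exceeds $w'/4$. Thus $\frac18\Gamma_k$ contains a two-dimensional disc of radius $r_{j-2}$, whose centre $c$ satisfies $|c|\le w/8$. Applying $(A_{j-2})$ at $y+c$ gives $\eta_k(y)\le w/8+r_{j-2}\le w$.

b) *Let $k\ge1$ be thin, and let $\eta_{k-1}\le w$ on $B(t)$, where $r/8\le t\le r/2$. Then*

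$$f_k-f_{k*}\le3w\ \text{ on }B(r),\qquad B(t-r/16)\subset\pi X_k, \tag{12}$$

*and likewise for the second problem.*

By thinness, $\eta_{k-1}\le2w$ at every point of $U_k$ of norm at most $r/8$. Choose $x\in X_{k-1}$ with $|x|\le w$. Let $q$ be its projection onto $X_k$, and let $R=|x-q|$.

Suppose $R\ge r/16$, and put $\lambda=r/(16R)$ and $z=(1-\lambda)x+\lambda q$. The point $\lambda q$ lies in $U_k$ and has norm at most $r/16+w\le r/8$. Hence $\eta_{k-1}(z)\le3w$. By (9), $f_k(z)\ge b_k-r_0-3w$ and $f_k(x)\le f_k(0)+w\le b_k+r_0+w$. Using (2) and convexity, we obtain

$$\omega(r/16)\le\lambda\omega(R)\le\lambda\big(f_k(x)-f_{k*}\big)\le f_k(x)-f_k(z)\le5w,$$

which contradicts (11).

Thus $R<r/16$ and $|q|\le r/8$. Now (9) gives $f_{k*}=f_k(q)\ge b_k-r_0-2w$, and the first part of (12) follows. By (10) and (11), every point of $B(t)$ is within $w+\varphi(4w)\le r/16$ of $X_k$. The support function of $\pi X_k$ is therefore at least $t-r/16$ on the unit vectors of $H$. This is the second part of (12).

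c) *Reduction to one ray.* Suppose, contrary to $(A_j)$, that $\eta_l(0)>r$. Let $k_0\le l$ be the last index that is either zero or not thin. By a), or because $\eta_0=0$ on $X_0$, we have $\eta_{k_0}\le w$ on $B(r/2)$. Hence $k_0<l$, and the indices $k_0+1,\dots,l$ are thin with a common $\Lambda$.

For a thin index $k$, the inclusion $B(r/4)\subset\pi X_k\cap\pi X_k'$ implies $\eta_k\le w$ on $B(r/4)$. So this inclusion fails for $k=l$. Let $k_1>k_0$ be the first index at which it fails. By b) with $t=r/2$, both projections at stage $k_0+1$ contain $B(7r/16)$, so $k_1\ge k_0+2$. By b) with $t=r/4$, for every $k\in K=\{k_0+2,\dots,k_1\}$ we have

$$f_k-f_{k*}\le3w\ \text{ on }B(r),\qquad B(3r/16)\subset\pi X_k, \tag{13}$$

and likewise for the second problem. After exchanging the problems if necessary, there is a unit vector $u\in H$ with $ru/4\notin\pi X_{k_1}$.

Let $u'$ be a unit vector spanning $\Lambda$, or $u'=0$ if $\Lambda=\{0\}$. For $k_0<k\le k_1$ define

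$$S_k=\big\{(t,v):\ 0\le t\le7/16,\ \text{ some }x\in X_k\text{ has }\pi x=rtu,\ \langle x,u'\rangle=wv\big\}.$$

These are decreasing nonempty compact convex subsets of $[0,7/16]\times[-1,1]$. Choose $s_k=(t_k,v_k)\in S_k$ with the largest first coordinate, and a corresponding point $x^k\in X_k$. Then $t_{k_0+1}=7/16$ and $t_{k_1}<1/4$.

Let $k\in K$ and $t_k<t_{k-1}$. Then $rt_ku$ is a boundary point of $\pi X_k$ in $H$. By (13), a unit outer normal $\xi\in H$ at this point satisfies $t_k\langle\xi,u\rangle\ge3/16$, so $\langle\xi,u\rangle\ge3/7$. It follows that

$$\rho(x^{k-1},X_k)\ge\tfrac37\,r\,(t_{k-1}-t_k).$$

This is trivially true also when $t_k=t_{k-1}$. Put $G_k=f_k(x^{k-1})-f_{k*}\ge0$. Summing and using (2), we get

$$\sum_{k\in K}\varphi(G_k)\ge\frac37\cdot\frac{3r}{16}>\frac r{13}. \tag{14}$$

d) *An upper bound for $\sum G_k$.* We charge $G_k$ to the decrease of the support functions

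$$h_k(\beta)=\max_{(t,v)\in S_k}(t+\beta v)$$

at a few fixed slopes $\beta$. Charging to support functions of nested sets goes back at least to the mean width argument of [11].

For $k\in K$ consider the convex function $F(t,v)=f_k(rtu+wvu')-f_{k*}$. By thinness, $F\le w'$ on $S_k$ and $F(s_{k-1})\ge G_k-w'\ge-w$. By (13), $F\le5w$ on $[-1,1]\times[-2,2]$. This rectangle contains the disc of radius $1/2$ about $s_{k-1}$. Hence a subgradient $\zeta=(\zeta_1,\zeta_2)$ of $F$ at $s_{k-1}$ satisfies $|\zeta|\le12w$. It also satisfies

$$\langle\zeta,s_{k-1}-s\rangle\ge G_k-2w',\qquad s\in S_k.$$

The first coordinate of $s_{k-1}-s$ is nonnegative, so we may replace $\zeta_1$ by $12w$. With $\beta_k=\zeta_2/(12w)\in[-1,1]$, this gives

$$G_k\le2w'+12w\,\chi(\beta_k),\qquad \chi(\beta)=t_{k-1}+\beta v_{k-1}-h_k(\beta).$$

The function $\chi$ is concave and 2-Lipschitz, with $\chi(0)\ge0$ and $\chi\le h_{k-1}-h_k$. Let

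$$\Theta=\{0\}\cup\{\pm2^{-i}:0\le i\le\lceil\log_2p\rceil\},\qquad |\Theta|\le5L.$$

If $|\beta_k|<1/p$, then $\chi(\beta_k)\le\chi(0)+2/p$. Otherwise some $\beta\in\Theta$ lies between $\beta_k/2$ and $\beta_k$, and concavity gives $\chi(\beta_k)\le2\max\{\chi(\beta),0\}$. Since $h_{k-1}\ge h_k$, in both cases

$$G_k\le2w'+24w\Big(\frac1p+\sum_{\beta\in\Theta}\big(h_{k-1}(\beta)-h_k(\beta)\big)\Big).$$

For each $\beta\in\Theta$ the differences telescope to at most $3$. Therefore

$$\sum_{k\in K}G_k\le2pw'+384Lw\le12288\,(pr_{j-2}+Lr_{j-1}).$$

Since $|K|\le p$ and $\varphi$ is concave with $\varphi(0)=0$, inequality (14) now yields

$$r<13\cdot12288\;p\,\varphi\Big(\frac{Lr_{j-1}}p+r_{j-2}\Big)<r_j.$$

This contradiction proves $(A_j)$ and the theorem. ∎

We now match Theorem 2 with a lower bound that holds for every method.

**THEOREM 3.** *Let $\gamma>1$, $\nu=\min\{n,p\}$, $\alpha=\gamma^{-\nu}$ and $\Delta=\min\{1,\ p^{1-\alpha}\delta^\alpha\}$. Then*

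$$\frac{\Delta}{2n}\le E(\delta)\le C_1(n,p,M)\,\delta^\alpha. \tag{15}$$

*If $\gamma\ge2$, then for all $p$ and all $\delta>0$,*

$$\frac{\Delta}{2n}\le E(\delta)\le C_2(n,M)\,\Delta\,\log_2 2p. \tag{16}$$

**PROOF.** The construction for the lower bound works for every $\gamma\ge1$. Put

$$N=\lfloor p/\nu\rfloor,\qquad \sigma_0=\delta/N,\qquad \sigma_j=\varphi(\sigma_{j-1})/4,\qquad d_j=N\sigma_j.$$

We show that

$$E(\delta)\ge\min\{1,d_\nu\}. \tag{17}$$

Since $E$ is nondecreasing, we may reduce $\delta$ and assume $d_\nu\le1$. From $\sigma_j\ge\sigma_{j-1}^{1/\gamma}$ we then get $\sigma_0\le\dots\le\sigma_\nu\le1$. Hence $a_j=\sigma_{j-1}/(2\sigma_j)\le1/2$. For $1\le j\le\nu$ and $1\le i\le N$ define

$$f_{(j-1)N+i}(x)=\max\Big\{0,\ \ \big|a_jx_j-\tfrac12x_{j-1}\big|-(N-i)\sigma_{j-1},\ \ |x_j|-d_j\Big\},$$

and let the remaining criteria be zero. Here $x_0$ is a constant, equal to $\delta$ in one problem and to $-\delta$ in the other. All the criteria are convex and 1-Lipschitz. The functions obtained with $x_0=0$ are admissible data for both problems.

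Consider $x_0=\delta=d_0$; the other case is symmetric. We have $a_jd_j=d_{j-1}/2$. By induction, stage $k=(j-1)N+i$ has minimum zero, and its solution set is given in the cube by

$$x_1=d_1,\ \dots,\ x_{j-1}=d_{j-1},\qquad -d_j+2i\sigma_j\le x_j\le d_j.$$

For $x\in X_{k-1*}$ we can write $\rho(x,X_{k*})=t+t'$, where $t'=\max\{|x_j|-d_j,0\}\le1$ and $0\le t\le2\sigma_j$. Moreover $f_k(x)\ge\max\{a_jt,t'\}$. Since $\varphi(2a_j\sigma_j)=4\sigma_j$, concavity gives $\varphi(a_jt)\ge2t$. Also $\varphi(t')\ge2t'$. Thus $\varphi(f_k(x))\ge t+t'$, which is (2).

The two final solution sets lie in the hyperplanes $x_\nu=d_\nu$ and $x_\nu=-d_\nu$. On the common data, any method has error at least $d_\nu$ for one of the two problems. This proves (17). The lower bounds in (15) and (16) follow, because $d_\nu\ge N^{1-\alpha}\delta^\alpha$ and $N\ge p/(2n)$.

For the upper bounds, note that $E(\delta)\le2\sqrt n$ always. So we may assume $\delta\le1$, and in (16) also $p^{1-\alpha}\delta^\alpha\le1$.

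Suppose first that $p<n$. Let $H_k$ be the Hausdorff distance between the stage-$k$ solution sets of two problems as in Theorem 2. Then $|f_{k*}-f'_{k*}|\le2\delta+H_{k-1}$, and (10) gives

$$H_0=0,\qquad H_k\le\psi(4\delta+2H_{k-1}).$$

Since $\psi(t)\le(1+M)t^{1/\gamma}$ for $t\le1$, we get $H_p\le C(n,M)\delta^\alpha$. This proves both upper bounds for $p<n$. For $p\ge n$, the same inequality for $\psi$, used in (8), gives (15).

Finally let $p\ge n$ and $\gamma\ge2$, and put $y_j=(\delta/p)^{1/\gamma^j}$. By assumption $y_0\le\dots\le y_n\le1/p$, so $py_{j-1}\le py_j^2\le y_j$. As $L\le p$, we also have

$$\psi(L^2y_{j-1})\le L^2y_j^2+MLy_j\le(1+M)Ly_j.$$

Let $c_{-1}=0$, $c_0=2$ and $c_j=C(1+M)(c_{j-1}+c_{j-2})$. We claim that $r_j\le c_jLpy_j$. This is clear for $j=0$. If it holds for the earlier indices, the argument of $\psi$ in (8) is at most $(c_{j-1}+c_{j-2})L^2y_{j-1}$, and the last display gives the claim for $j$. Since $py_n=\Delta$, Theorem 2 yields (16). ∎

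**REMARK 2.** For $\gamma>1$, $n\ge2$ and $p\ge n+2$, the method of Theorem 1 is therefore not optimal even in the order of $\delta$. Take quadratic growth in the plane as an example. The best error is $\min\{1,p^{3/4}\delta^{1/4}\}$ up to constants and a logarithm. So, as $\delta\to0$, a fixed small error can be guaranteed for $\delta^{-1/3+o(1)}$ stages and no more. The discrepancy method has error at least $1/4$ as soon as $p\ge\max\{2,\log_2\log_2(1/\delta)\}$.

It remains to consider $\gamma=1$. In this case the whole class is strongly consistent with common constants, and the number of stages can be removed from the upper bound.

**THEOREM 4.** *Let $\gamma=1$ and $\nu=\min\{n,p\}$. Every problem in $\mathcal P$ satisfies (5) with $\mu_{ki}=(1+M)^n-1$. For every $p$,*

$$\min\{1,(M/4)^\nu\delta\}\le E(\delta)\le3(2M)^{2n}\delta. \tag{18}$$

*If $p\le M$, then also*

$$E(\delta)\le4\,(2^{20}M\log_2 2p)^n\,\delta. \tag{19}$$

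**PROOF.** The lower bound is (17). If $p\le M$, then (8) gives $r_j\le2CM(Lr_{j-1}+Mr_{j-2})$. Hence $r_j\le(4CML)^jr_0$, which proves (19).

For the other assertions we establish an error bound by counting dimensions of faces, as in the proof of Carathéodory's theorem. Let $Y_0\supset\dots\supset Y_p\ne\varnothing$ be closed convex sets in $\mathbb R^m$. Let $g_k$ be convex $\ell$-Lipschitz functions on $\mathbb R^m$ such that $g_k=0$ on $Y_k$ and $\rho(\cdot,Y_k)\le Mg_k$ on $Y_{k-1}$. We claim that

$$\rho(x,Y_p)\le\kappa_m\,G,\qquad x\in Y_0, \tag{20}$$

where $G=\max\{0,g_1(x),\dots,g_p(x)\}$ and $\kappa_d=\big((1+\ell M)^d-1\big)/\ell$.

Let $q$ be the projection of $x$ onto $Y_p$, and let $N_k$ be the normal cone of $Y_k$ at $q$. These closed convex cones increase with $k$, and $\partial g_k(q)\subset N_k$. For $u\in N_k$ and $y\in Y_{k-1}$ we have

$$\langle u,y-q\rangle\le|u|\,\rho(y,Y_k)\le M|u|\,g_k(y),$$

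with equality at $y=q$. The optimality condition at $q$ gives

$$u\in M|u|\,\partial g_k(q)+N_{k-1}. \tag{21}$$

For $u\in N_k$ define the linear subspace

$$T_k(u)=\{h:\ u\pm th\in N_k\text{ for some }t>0\}.$$

We show by induction on $d$ that $\dim T_k(u)\le d$ implies $\langle u,x-q\rangle\le\kappa_d|u|G$. For $d=0$ we have $u=0$, because $u\in T_k(u)$.

For $d\ge1$, replace $k$ by the least index with $u\in N_k$. This does not enlarge $T_k(u)$. If $k=0$, then $\langle u,x-q\rangle\le0$. Otherwise, by (21), there are $s\in\partial g_k(q)$ and a least $\lambda\in(0,M|u|]$ such that $u'=u-\lambda s\in N_{k-1}$. Since $s\in N_k$, we have $T_{k-1}(u')\subset T_k(u)$ and $s\in T_k(u)$. By the minimality of $\lambda$, $s\notin T_{k-1}(u')$. Hence $\dim T_{k-1}(u')\le d-1$, and

$$\langle u,x-q\rangle\le\lambda G+\kappa_{d-1}|u'|G\le\big(M+(1+\ell M)\kappa_{d-1}\big)|u|G=\kappa_d|u|G.$$

Taking $u=x-q$ proves (20).

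Apply (20) to the first $k-1$ stages, with $g_i=f_i-f_{i*}$, $m=n$ and $\ell=1$. Together with $f_{k*}\le f_k(x)+\rho(x,X_{k-1*})$, this gives (5).

Now take two problems as in Theorem 2, and apply (20) with $m=2n$, $\ell=\sqrt2$ and

$$Y_k=X_{k*}\times X'_{k*},\qquad g_k(x,x')=f_k(x)-f_{k*}+f_k'(x')-f'_{k*}.$$

Let $x'\in X'_{p*}$, let $x$ be its projection onto $X_{p*}$, and let $z=(x+x')/2$. By convexity,

$$g_k(z,z)\le\tfrac12\big(f_k(x')-f_k'(x')+f_k'(x)-f_k(x)\big)\le2\delta.$$

Therefore $|x-x'|=2\rho(z,X_{p*})\le4\kappa_{2n}\delta\le3(2M)^{2n}\delta$. This proves (18). ∎

For $\gamma=1$, $n\ge2$ and $M>8$, Theorems 1 and 4 concern problems to which the $O(\delta)$ estimates of [1] apply. The error constant of the discrepancy method grows at least like $(M/8)^{p-1}$, while the optimal constant stays bounded as $p\to\infty$. By (18) and (19), the exact power of $M$ in the optimal constant is $n$ for each fixed $p\ge n$.

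Three points are not settled here:

- the exact power of $M$, between $n$ and $2n$, in a bound uniform in $p$;
- the dependence on $p$ for $1<\gamma<2$;
- whether the logarithm in (16) can be removed.

## REFERENCES

[1] M. Jaćimović, F. P. Vasiljev, *Discrepancy method for solving multistage minimization problem*, Yugoslav J. Oper. Res. **2** (1) (1992), 45–53.

[2] J. V. Burke, M. C. Ferris, *Weak sharp minima in mathematical programming*, SIAM J. Control Optim. **31** (1993), 1340–1359.

[3] V. N. Nefedov, *On regularization of lexicographic problems by the method of minimum concessions*, Zh. Vychisl. Mat. Mat. Fiz. **23** (6) (1983), 1326–1340.

[4] J. Abernethy, R. E. Schapire, U. Syed, *Lexicographic optimization: algorithms and stability*, arXiv:2405.01387, 2024.

[5] H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530, 2024.

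[6] H. H. Bauschke, J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), 367–426.

[7] T. Wang, J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization **31** (1994), 1–12.

[8] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim. **10** (2000), 1228–1248.

[9] S. B. Lindstrom, B. F. Lourenço, T. K. Pong, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Program. **200** (2023), 229–278.

[10] J. F. Traub, H. Woźniakowski, *A General Theory of Optimal Algorithms*, Academic Press, New York, 1980.

[11] P. Manselli, C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata **38** (1991), 211–227.
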